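# Certainty equivalence control with forcing when mistakes are irreversible

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agrawal and Teneketzis showed that certainty equivalence control with forcing has a *learning loss* of $O((\log n)^{1+\delta})$ for finite controlled Markov chains that are irreducible under every stationary law. We replace their recurrence assumption by the weakest one possible. For an arbitrary family of finite controlled Markov chains, with traps and irreversible decisions allowed, any scheme whose loss is $o(n)$ can be converted into a forcing scheme whose loss is $O(\omega(n)\log n)$, where $\omega(n)\to\infty$ as slowly as we please. This holds both for known and for unknown horizon. For a finite family, the minimax loss with known horizon is always $\ell n+O(\log n)$ for some $\ell\ge0$. For a $\sigma$-compact family, the only obstruction to nearly logarithmic loss is a finite subfamily with $\ell>0$. The factor $\omega$ cannot be removed, and the results fail if one bit of the state is hidden.

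**Keywords:** Stochastic adaptive control; forcing; learning loss; multichain Markov decision processes; irreversible decisions.

## 1. Introduction

An adaptive controller has to collect reward from a system while finding out which member of a known family that system is. Its *learning loss* is the expected amount by which its reward over $n$ steps falls short of that of a controller who knows the system. The classical requirement, going back to Robbins [20], is a loss of $o(n)$. Lai and Robbins [17] asked for the slowest possible increase, and found it to be logarithmic for multi-armed bandits.

Logarithmic loss has since been established for controlled Markov chains under recurrence assumptions [2,6,13], and recently, with the best constant, for communicating chains [4,5]. Agrawal and Teneketzis [1] noticed that no problem then studied needed more than logarithmic experimentation. They conjectured that forcing at a slightly higher rate, fixed in advance, would be nearly optimal. They proved a bound of $O((\log n)^{1+\delta})$ for bandits, and for finite chains that are irreducible and aperiodic under every stationary law. Their result places no condition on the parameter set.

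All these works use the fact that a mistake can be undone. Much less is known otherwise. Fruit, Pirotta and Lazaric [12] treat weakly communicating chains. Hu and Wei [15] and Chan, Fuh and Hu [7] obtain logarithmic loss for bandits whose arms must be abandoned in a prescribed order. Closest to our setting are Raskin and Sankur [19] and Chatterjee, Doyen, Raskin and Sankur [8]. For finitely many candidate chains and a reachability or parity objective, they decide whether success can be made arbitrarily likely in all the chains at once. Their strategies tell the chains apart by sampling inside end components, an idea that we also use.

This leaves open whether the observation in [1] is a consequence of recurrence or a general law. Can a finite controlled Markov chain problem admit a loss of $o(n)$ and yet require, say, $\sqrt n$ or $(\log n)^2$ at some fixed parameter? We show that it cannot. Whatever the chains and whatever the parameter set, if $o(n)$ is attainable then so is $O(\omega(n)\log n)$, for every $\omega(n)\to\infty$. A gap above this rate was found for Lipschitz bandits by Kleinberg and Slivkins [16], and the need for an unbounded factor in certain bandit models is shown in [3,14].

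When an experiment can be repeated, the standard way of reducing its error probability is a majority vote. That is not available here. The experiment may never return to its starting point, and each repetition is one more chance of falling into a trap. We therefore never run the given scheme on the system. We simulate it on the part of the chain that has been well sampled, and carry out only its most probable move out of that part. When the real chain runs around a loop, we rewind the simulation. Every real move is then one that the given scheme makes with probability bounded away from zero, and such a move cannot be a mistake.

We carry this out for a known horizon in Section 2. Section 3 treats an unknown horizon, with forcing times chosen as in [1]. Sections 4 and 5 deal with finite and $\sigma$-compact parameter sets, without assuming that $o(n)$ is attainable. Section 6 shows in what sense the results are sharp.

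## 2. Adaptive control of Markov chains without recurrence

Let the state space $\mathcal X$ and the control set $\mathcal U$ be finite. Elements $z=(x,u)$ of $\mathcal Z=\mathcal X\times\mathcal U$ are called *pairs*. A parameter $\theta$ consists of transition probabilities $P_\theta(y\mid z)$ and rewards $r_\theta(z)\in[0,1]$. It belongs to a known set $\Theta$, about which nothing is assumed. The chain starts at a given state $x_0$, and the controller observes only the states. Known rewards, as in [1], are a special case.

A *policy* assigns a distribution on $\mathcal U$ to each history $(x_0,u_0,\dots,x_t)$. A *scheme* is a sequence $\gamma=(\gamma_n)$ of policies, where $\gamma_n$ is used when the horizon is $n$. It is *horizon-free* if $\gamma_n$ does not depend on $n$. Write $Z_t=(X_t,U_t)$ and $J_n=\sum_{t<n}r_\theta(Z_t)$. Let $V_n(\theta)$ be the maximum of $\mathrm E_\theta J_n$ over all policies. The *loss* of $\gamma$ is

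$$L_n(\theta):=V_n(\theta)-\mathrm E^{\gamma_n}_\theta J_n. \tag{2.1}$$

As in [1], asymptotic statements are for fixed $\theta$. The letters $C,c$ denote positive constants that may depend on $\theta$, and $p$ is the smallest positive transition probability under $\theta$. We realize the chain through independent variables $Y_{z,k}\sim P_\theta(\cdot\mid z)$, where $Y_{z,k}$ is the state that follows the $k$-th use of $z$.

For a stationary law $\sigma:\mathcal X\to\mathcal U$, let $g^\sigma_\theta(x)$ be the long-run average reward from $x$. The expected reward of $\sigma$ over $n$ steps is $ng^\sigma_\theta(x)+O(1)$. Put $g_\theta=\max_\sigma g^\sigma_\theta$. By the multichain optimality equations [18, Section 9.1], there is a function $h_\theta$ such that, for all $z=(x,u)$,

$$d_\theta(z):=g_\theta(x)-\sum_yP_\theta(y\mid z)g_\theta(y)\ge0,$$

$$\Delta_\theta(z):=g_\theta(x)+h_\theta(x)-r_\theta(z)-\sum_yP_\theta(y\mid z)h_\theta(y)\ge0,$$

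and at each state some control makes both quantities vanish. Summing these relations along the trajectory gives, for every policy,

$$\mathrm E_\theta J_n=ng_\theta(x_0)-\mathrm E_\theta S_n+h_\theta(x_0)-\mathrm E_\theta h_\theta(X_n), \tag{2.2}$$

where

$$S_n:=\sum_{t<n}\big[\Delta_\theta(Z_t)+(n-1-t)\,d_\theta(Z_t)\big].$$

Hence $V_n(\theta)=ng_\theta(x_0)+O(1)$ and

$$|L_n(\theta)-\mathrm E_\theta S_n|\le C. \tag{2.3}$$

We call $z$ *fatal* for $\theta$ if $d_\theta(z)>0$. A single early use of a fatal pair causes a loss proportional to $n$.

### 2.1. Trials

A *move* at the state $x$ is either a pair $(x,u)$ or a *verdict* $(x,\sigma)$. The verdict recommends using the stationary law $\sigma$ from now on. Let $M$ be the total number of moves. A move is *wrong* for $\theta$ if it is a fatal pair, or a verdict with $g^\sigma_\theta(x)<g_\theta(x)$. By (2.2), following a verdict that is not wrong adds at most $C$ to the expectation of $S_n$, whatever time remains.

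A *trial of length $m$* chooses a random move after each history, stops at its first verdict, and gives a verdict after at most $m$ steps. Let $e(A,\theta)$ be the probability under $\theta$ that the trial $A$ makes some wrong move.

From a scheme $\gamma$ we obtain a trial $A_m(\gamma)$ as follows. Run $\gamma_{2m}$ until the first time $\tau$ at which the current state has already been occupied $\lfloor m/|\mathcal X|\rfloor$ times. Then $\tau\le m$. Give the verdict $(X_\tau,\sigma)$, where $\sigma(x)$ is a control used most often at $x$ so far. Ties may be broken in any way.

**Lemma 2.1.** *If $\gamma$ has $L_n(\theta)=o(n)$, then $e(A_m(\gamma),\theta)\to0$.*

**Proof.** Apply (2.3) with $n=2m$. During the first $m$ steps, the expected number of uses of fatal pairs is $o(1)$, and that of pairs with $\Delta_\theta>0$ is $o(m)$.

Suppose a state $x$ is occupied at least $am$ times before $\tau$, where $a>0$ is fixed. Then $(x,\sigma(x))$ is used at least $am/|\mathcal U|$ times. By the strong law for the $Y_{z,k}$, outside an event of probability $o(1)$, every possible successor of this pair is then occupied at least $pam/(2|\mathcal U|)$ times before $\tau$.

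Start from $X_\tau$ and repeat this argument at most $|\mathcal X|$ times. With probability tending to one, every pair reachable from $X_\tau$ under $\sigma$ has been used at least $cm$ times. With probability tending to one, therefore, no fatal pair has been used and all these reachable pairs have $d_\theta=\Delta_\theta=0$. In that case (2.2) gives $g^\sigma_\theta(X_\tau)=g_\theta(X_\tau)$. $\square$

The lemma gives no rate of convergence, and we need an error probability of order $1/n$.

### 2.2. The adaptive control scheme

Fix a trial $A$ of length $m$ and a horizon $n\ge2$. The amount of forcing is set in advance by

$$N:=\lceil m^4\log n\rceil. \tag{2.4}$$

At any time, let $K$ be the set of pairs that have been used at least $N$ times. For $z\in K$, let $\hat P(\cdot\mid z)$ be the empirical law of the first $N$ successors of $z$.

An *end component* [9] is a nonempty set $E\subseteq K$ with two properties: all $\hat P$-successors of its pairs are states of its pairs, and these states are strongly connected by the transitions of $E$. Distinct maximal end components have disjoint sets of states. We call these sets *blocks*, and we regard each remaining state as a block by itself. As $K$ grows, blocks can only merge.

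The *inner pairs* of a block are the pairs of its maximal end component, if it has one. Every other move at a state of the block is an *exit*.

A *record* for a block is a probability distribution on histories of $A$ that end in that block. These histories are simulated, and need not resemble the real one. Initially the block $\{x_0\}$ has the record concentrated on the history $(x_0)$, and no other block has a record. The scheme repeats the following steps, with $b$ denoting the block that contains the real state.

1. Draw a history from the record of $b$, and continue $A$ from it, using $\hat P$ for the inner pairs, until $A$ chooses an exit. This is a computation only. Let $a_b$ be the exit with the greatest probability, with ties broken in a fixed order. Let $\mu_b$ be the law of the continued history, conditioned on the exit being $a_b$.

2. In the real system, use uniformly chosen inner pairs until the state of $a_b$ is reached.

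3. If $a_b$ is a verdict $(x,\sigma)$, use $\sigma$ for the remaining time.

4. Otherwise use the pair $a_b$ and observe the next state $y$. If the block of $y$ has no record, give it the record obtained by appending this transition to the histories of $\mu_b$. If it already has a record, keep that record.

5. If $K$ has just grown, recompute the blocks. The new block of $y$ inherits the record of the old block of $y$, and all other records are discarded.

Keeping the old record in step 4 is the rewinding mentioned in the introduction. The set $K$ takes at most $|\mathcal Z|+1$ values, and fewer than $|\mathcal X|$ records are created for each. Thus, however long the scheme runs, it creates fewer than

$$D:=|\mathcal X|(|\mathcal Z|+1)$$

records. Put $\eta(\theta):=(p/2M)^D$. For this scheme we have the following result.

**Proposition 2.2.** *For every $\theta$ there is a constant $C$, independent of $A$, $m$ and $n$, such that*

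$$e(A,\theta)+|\mathcal X|/m<\eta(\theta) \tag{2.5}$$

*implies $L_n(\theta)\le Cm^4\log n$.*

**Proof.** For every pair $z$, let $Q(\cdot\mid z)$ be the empirical law of $Y_{z,1},\dots,Y_{z,N}$, whether or not these variables are ever observed. Then $\hat P=Q$ on $K$. Let $\mathcal G$ be the event that

$$|Q(y\mid z)-P_\theta(y\mid z)|\le m^{-2}\quad\text{for all }z,y. \tag{2.6}$$

Hoeffding's inequality gives $\mathrm P_\theta(\mathcal G^c)\le2|\mathcal Z||\mathcal X|n^{-2}$. By (2.5), $m^{-2}\le p/2$. So on $\mathcal G$ the kernels $Q$ and $P_\theta$ have the same support, and the positive entries of $Q$ are at least $p/2$.

*No wrong move is made on $\mathcal G$.* Fix a realization in $\mathcal G$. Let $\mathrm P_Q$ be the law of a fresh run of $A$ on the chain with kernel $Q$. Give the initial record depth $0$. A record created in step 4 has depth one more than the record of $b$, and inheritance preserves depth. All depths are less than $D$.

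We claim that a record of depth $j$ has the following form. There is a set $H$ of histories, none an initial segment of another, such that

$$\mathrm P_Q(\text{the run passes through }H)\ge(p/2M)^j, \tag{2.7}$$

and the record is the conditional law of the member of $H$ through which the run passes.

This is true for $j=0$. Suppose it is true for the record of $b$. Since $\hat P=Q$ on inner pairs, step 1 computes conditional probabilities under $\mathrm P_Q$. So, given that the run passes through $H$, its next exit is $a_b$ with probability at least $1/M$.

Now let $H'$ consist of the histories that extend a member of $H$ by inner pairs of $b$, then by $a_b$, then by the observed state $y$. The last transition multiplies the probabilities of all these histories by the same factor $Q(y\mid a_b)\ge p/2$. This factor cancels on conditioning, so the controller does not need to know it. Hence the new record has the claimed form, with $H'$ and $j+1$. This proves the claim.

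It follows that every exit chosen by the scheme is a move that $A$ makes with $\mathrm P_Q$-probability at least $\eta(\theta)$. On the other hand, couple the runs of $A$ under $Q$ and $P_\theta$ step by step. By (2.6),

$$\mathrm P_Q(A\text{ makes a move that is wrong for }\theta)\le e(A,\theta)+|\mathcal X|/m<\eta(\theta).$$

Thus no chosen exit is wrong. The first real use of any pair is as an exit, so no inner pair is fatal either.

*The verdict comes after $O(N)$ steps.* Let $\tau$ be the time of the verdict, with the procedure continued beyond $n$ if necessary. Let $\zeta$ be the first time that a pair enters $K$ with an estimate violating (2.6). Before $\zeta$, the end components for $\hat P$ and for $P_\theta$ inside $K$ coincide. Each walk in step 2 then has conditional expected length at most $C$.

Say that *progress* occurs when a pair outside $K$ is used, a record is created, or the verdict is given. This happens at most $N|\mathcal Z|+D+1$ times. Between two occurrences, the blocks, the records and the chosen exits do not change.

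Consider the blocks that can be reached from the current one by following the chosen exits. Suppose that all of them have records and that all their chosen exits are pairs in $K$. Some of these blocks form a closed and strongly connected family. Their inner pairs and chosen exits together form an end component. By maximality those exits are inner pairs, which is a contradiction.

So some sequence of at most $|\mathcal X|$ exits, of probability at least $p^{|\mathcal X|}$, leads to progress. Before $\zeta$, the conditional expected wait for progress is therefore at most $C$. Consequently,

$$\mathrm E_\theta\min(\tau,\zeta)\le CN. \tag{2.8}$$

*The loss.* Since $S_n\le Cn^2$, the event $\mathcal G^c$ contributes at most $C$ to $\mathrm E_\theta S_n$. On $\mathcal G$ we have $\zeta=\infty$, and no fatal pair is used before $\tau$. By (2.8), these steps contribute at most $CN$.

The terms of $S_n$ are nonnegative. The contribution of the later steps on $\mathcal G$ is thus at most their contribution on the larger event that the verdict is not wrong. That event is determined at time $\tau$, so this contribution is at most $C$. Now apply (2.3). $\square$

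**Theorem 2.3.** *For an arbitrary parameter set $\Theta$ the following are equivalent.*

*(a) Some scheme has $L_n(\theta)=o(n)$ for every $\theta\in\Theta$.*

*(b) There are trials $A_k$ with $e(A_k,\theta)\to0$ for every $\theta\in\Theta$.*

*(c) For every positive function $\omega(n)\to\infty$, some scheme of the above type has*

$$L_n(\theta)=O(\omega(n)\log n)\quad\text{for every }\theta\in\Theta. \tag{2.9}$$

**Proof.** Lemma 2.1 shows that (a) implies (b), and (c) clearly implies (a).

Assume (b). A trial of length $m$ is also a trial of any greater length, so we may take the lengths $m_k$ to be strictly increasing. For horizon $n$, build the scheme from $A_{k(n)}$, where $k(n)$ is the largest $k$ with $m_k^4\le\omega(n)$, or $1$ if there is none. Then $k(n)\to\infty$. For each $\theta$, condition (2.5) holds for all large $n$, and Proposition 2.2 gives (2.9). $\square$

The conversion uses neither $\Theta$ nor the rewards. The converted scheme has nearly logarithmic loss on every chain on which the original has sublinear loss.

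## 3. The problem with unknown horizon

The schemes in [1] are horizon-free. We now show that Theorem 2.3 has an analogue within this class. Let $\gamma$ be a horizon-free scheme.

Let $T$ be a set of transitions $(z,y)$. A *$T$-history* is a history whose transitions all belong to $T$ and whose controls all have positive probability under $\gamma$. A pair $(x,u)$ is *licensed by $T$* if $\gamma$ gives positive probability to $u$ after some $T$-history ending at $x$.

Our scheme only uses pairs licensed by the set $T$ of transitions it has seen so far. By induction, some $T$-history always ends at the current state, so a licensed pair is always available.

For each such state $x$ and set $T$, fix one $T$-history ending at $x$. Let $\gamma^{x,T}$ be the continuation of $\gamma$ after this history. There are only finitely many of these continuations.

### 3.1. The adaptive control scheme

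Let $b_i$ be positive integers with $\log b_i=o(i)$, and put

$$m_i:=\big\lceil (i/\log(2ib_i))^{1/5}\big\rceil. \tag{3.1}$$

Then $m_i\to\infty$. Divide time in advance into cycles, the $i$-th of length $|\mathcal X|+b_i$. Let $i(n)$ be the number of cycles begun before time $n$. Cycle $i$ proceeds as follows.

1. *Forcing.* For $|\mathcal X|$ steps, choose uniformly among the licensed controls.

2. *Estimation.* Let $x$ be the current state and $T$ the set of transitions seen. Let $\hat P$ be the empirical kernel, defined arbitrarily at unused pairs. Compute the most probable verdict $(x',\sigma)$ of the trial $A_{m_i}(\gamma^{x,T})$, started at $x$ and run under $\hat P$. Ties in the definition of $\sigma$ are broken in favour of licensed controls.

3. *Certainty equivalence.* During the remaining $b_i$ steps, choose uniformly among licensed controls until $x'$ is reached, and then use $\sigma$. Replace any unlicensed control by a licensed one.

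**Theorem 3.1.** *At every $\theta$ at which $\gamma$ has loss $o(n)$, the above scheme has*

$$L_n(\theta)=O(i(n)). \tag{3.2}$$

*In particular, the choice $b_i=\lfloor\exp(i^{1/(1+\delta)})\rfloor$ made in [1] gives $O((\log n)^{1+\delta})$. For every positive $\omega(n)\to\infty$, some choice of $(b_i)$ gives $O(\omega(n)\log n)$.*

**Proof.** Constants may now depend on $\gamma$ and $(b_i)$. The set $T$ contains only transitions that are possible under $\theta$, so every $T$-history has positive probability under $\theta$ and $\gamma$. By (2.3), no licensed pair is fatal, since otherwise $\gamma$ would have linear loss.

The loss of $\gamma$ is at least the probability of a history times the loss of its continuation over the remaining time. Hence each $\gamma^{x,T}$ that can arise has loss $o(n)$ from $x$. By Lemma 2.1, for all large $i$ and all such $(x,T)$,

$$e(A_{m_i}(\gamma^{x,T}),\theta)+|\mathcal X|/m_i<1/M. \tag{3.3}$$

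Let $\mathcal C$ be the set of licensed pairs at the states reachable from the current state through transitions in $T$. Call the process *settled* if these states are strongly connected and every transition of a pair in $\mathcal C$ that is possible under $\theta$ belongs to $T$. Once the process is settled, $T$ and $\mathcal C$ never change.

If the process is not settled, there is a licensed path of at most $|\mathcal X|$ steps that either reveals a new transition or settles the process. Indeed, if no unseen transition is reachable, it suffices to walk to a closed strongly connected set. A forcing period follows such a path with probability at least $(p/|\mathcal U|)^{|\mathcal X|}$.

At most $|\mathcal Z||\mathcal X|$ transitions can be new. After settlement, each forcing period uses any given pair of $\mathcal C$ with probability at least $(p/|\mathcal U|)^{|\mathcal X|}$. Compare these counts with binomial variables. At the $i$-th estimation, except with probability $Ce^{-ci}$, the process is settled and each pair of $\mathcal C$ has been used at least $ci$ times.

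Sum Hoeffding's inequality over all sample sizes $k\ge ci$. Except with probability

$$\varepsilon_i\le Cm_i^4\exp(-ci/m_i^4), \tag{3.4}$$

the process is settled and the entries of $\hat P$ on $\mathcal C$ are within $m_i^{-2}$ of those of $P_\theta$.

In that case the simulated trial uses only pairs of $\mathcal C$, under either kernel. So $x'$ is a state of $\mathcal C$, and $\sigma$ is licensed at all states of $\mathcal C$. For large $i$, coupling and (3.3) show that wrong verdicts have total probability less than $1/M$ under $\hat P$. Thus the most probable verdict is not wrong.

When the process is settled and has such a verdict, the walk to $x'$ and the subsequent use of $\sigma$ add at most $C$ to the conditional expectation of $S_n$. In every case a cycle adds at most $C(|\mathcal X|+b_i)$, since no fatal pair is used. Therefore

$$L_n(\theta)\le Ci(n)+C\sum_i b_i\varepsilon_i+C.$$

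By (3.1), $i/m_i^4\ge m_i\log(2ib_i)/32$ and $m_i^4\le i$ for large $i$. Since $m_i\to\infty$, the series converges. This proves (3.2).

For the last assertion we may assume that $\omega$ is nondecreasing. Let $b_i$ be the least $k\ge2$ with $\omega(k)\log k\ge i$. Then $\log b_i=o(i)$ and $i(n)\le1+\omega(n)\log n$. $\square$

## 4. Finite parameter sets

We return to a known horizon, and no longer assume that $o(n)$ is attainable. Let $\Theta$ be finite. For a prior $\pi$, define

$$v(x,\pi):=\sup_A\sum_\theta\pi(\theta)\,\mathrm E_\theta\, g^\sigma_\theta(x'), \tag{4.1}$$

where the supremum is over trials of any length started at $x$, and $(x',\sigma)$ is the verdict. Let $W_n(\pi)$ be the maximum of $\sum_\theta\pi(\theta)\mathrm E_\theta J_n$ over all policies. In this section constants depend on $\Theta$ but not on $\pi$.

**Theorem 4.1.** *For every finite $\Theta$, every prior $\pi$ and every $n\ge2$,*

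$$|W_n(\pi)-n\,v(x_0,\pi)|\le C\log n. \tag{4.2}$$

*Consequently,*

$$\min_\gamma\max_\theta L_n(\theta)=\ell n+O(\log n), \tag{4.3}$$

*where*

$$\ell:=\sup_\pi\Big[\sum_\theta\pi(\theta)g_\theta(x_0)-v(x_0,\pi)\Big].$$

**Proof.** Draw $\theta$ from $\pi$, and put $\epsilon=1/(n|\Theta|)$. At time $0$ and after each Bayes update, delete all parameters whose probability is less than $\epsilon$, and renormalize. Call the result $\pi_t$. Let $\kappa$ be the time at which the true parameter is deleted.

Given the history and $\kappa>t$, the true parameter has law $\pi_t$. Each parameter is deleted at most once, and is then the true one with conditional probability less than $\epsilon$. So under every policy,

$$\mathrm P(\kappa<\infty)\le1/n. \tag{4.4}$$

*There are few informative steps.* Call a step $t<\kappa$ *informative* if the remaining parameters do not all have the same transition law at $Z_t$. Other steps leave $\pi_t$ unchanged.

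Fix $\theta\ne\theta'$. Let $\Lambda_t$ be the likelihood ratio of $\theta'$ to $\theta$, and let $I_t$ count the steps before $t$ at which their transition laws differ. Choose $\beta\in(0,1)$ such that $\sum_y\sqrt{P_\theta(y\mid z)P_{\theta'}(y\mid z)}\le\beta$ whenever the two laws differ. Then $\Lambda_t^{1/2}\beta^{-I_t}$ is a nonnegative supermartingale under $\theta$.

While both parameters remain, $\Lambda_t\ge\epsilon^2$. By the maximal inequality, $I_t$ reaches $k$ during that time with probability at most $\beta^k/\epsilon$. Every informative step distinguishes the true parameter from some remaining one. Hence, under every policy,

$$\mathrm E[\text{number of informative steps}]\le C\log n. \tag{4.5}$$

*The stretches between them.* During a stretch of uninformative steps, the posterior is a fixed $\pi'$, and the pairs used have a known common kernel $P$. Consider a stretch of bounded length that starts at $x$. Let $\xi(z)$ be the conditional expected number of uses of $z$, and let $\nu$ be the law of the final state. Then

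$$\sum_u\xi(y,u)+\nu(y)=1\{y=x\}+\sum_z\xi(z)P(y\mid z)\quad\text{for all }y. \tag{4.6}$$

The nonnegative solutions of (4.6) form a polyhedron, which is the sum of a polytope and its recession cone. Summing over $y$ shows that $\nu=0$ on that cone. Only finitely many such polyhedra occur. Thus

$$\xi=\xi_0+\xi_1,\qquad \sum_z\xi_0(z)\le C, \tag{4.7}$$

where $(\xi_0,\nu)$ is a nonnegative solution of (4.6), and $\xi_1$ is an invariant measure on pairs.

We use two classical facts about such flows (cf. [11]). First, $\xi_1$ is a nonnegative combination of the stationary distributions of recurrent classes of stationary laws.

Second, consider the rule that, at $y$, uses $u$ or stops with probabilities proportional to $\xi_0(y,u)$ and $\nu(y)$. Its expected numbers of visits are the least nonnegative solution of its balance equations, and so are at most $\sum_u\xi_0(y,u)+\nu(y)$. This *short rule* therefore has expected length at most $C$, and its final state has law $\nu$.

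*Upper bound on $W_n$.* Fix a policy, and put $v_t=v(X_t,\pi_t)1\{t<\kappa\}$. A trial may follow the policy for $t$ steps and then continue with a nearly optimal trial for $(X_t,\pi_t)$. Since rewards are nonnegative, $\mathrm Ev_t\le v(x_0,\pi)$.

On a stretch with posterior $\pi'$, cut off at time $n$, put

$$f(y,u)=\sum_\theta\pi'(\theta)r_\theta(y,u)-v(y,\pi').$$

Take a recurrent class of a law $\sigma$ that uses only uninformative pairs. The stationary mean of the first term is $\sum_\theta\pi'(\theta)g_\theta^\sigma(y)$ for every state $y$ of the class. This is at most $v(y,\pi')$, because an immediate verdict is allowed. Hence $\sum\xi_1f\le0$, and (4.7) gives $\sum\xi f\le C$.

An informative step contributes at most $1$. By (4.5),

$$\mathrm E\sum_{t<\min(n,\kappa)}\big(r_\theta(Z_t)-v_t\big)\le C\log n.$$

With (4.4), this gives $W_n(\pi)\le nv(x_0,\pi)+C\log n$.

*Lower bound on $W_n$.* Choose a trial $A$ within $1/n$ of the supremum in (4.1). We imitate it one stretch at a time, keeping a simulated history for $A$.

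At the start of a stretch, compute the law $\nu$ of the state at which $A$ next chooses an informative pair or a verdict. Run the corresponding short rule in the real system. Then draw the simulated stretch, and the move that ends it, from their conditional law given the state reached. Make that move in the real system. If the prescription becomes undefined, which can happen only from time $\kappa$ on, act arbitrarily.

Up to the deletion of the true parameter, the joint law of $\theta$ and the simulated history is the same as under $A$. Let $\tau$ be the real time of the verdict $(x',\sigma)$. By (4.5), $\mathrm E\min(\tau,\kappa)\le C\log n$. By (4.4),

$$\mathrm E\big[g_\theta^\sigma(x')1\{\tau<\kappa\}\big]\ge v(x_0,\pi)-2/n.$$

Using $\sigma$ after $\tau$ therefore earns at least $nv(x_0,\pi)-C\log n$. This proves (4.2).

Finally, the minimax theorem gives

$$\min_\gamma\max_\theta L_n(\theta)=\max_\pi\Big[\sum_\theta\pi(\theta)V_n(\theta)-W_n(\pi)\Big],$$

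and (4.3) follows. $\square$

When $\ell=0$, the bound $O(\log n)$ also follows from Proposition 2.2 with one fixed trial. It is what the strategies of [8,19] would suggest in that case. Theorem 4.1 shows that the correction remains logarithmic when some irreversible risk has to be accepted.

## 5. Parameter sets that are $\sigma$-compact

Regard $\theta=(P_\theta,r_\theta)$ as a point of Euclidean space. The set $\Theta$ is $\sigma$-compact if it is a countable union of compact sets. Closed, countable and semialgebraic sets all qualify. The use of such unions in statistical problems is familiar from Dembo and Peres [10].

**Theorem 5.1.** *If $\Theta$ is $\sigma$-compact, exactly one of the following holds.*

*(i) There are a finite set $\Theta'\subseteq\Theta$ and constants $\ell,C>0$ such that every scheme has $\max_{\theta\in\Theta'}L_n(\theta)\ge\ell n-C\log n$ for all $n\ge2$.*

*(ii) For every positive $\omega(n)\to\infty$, some scheme has $L_n(\theta)=O(\omega(n)\log n)$ for all $\theta\in\Theta$.*

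**Proof.** The two cases exclude each other. For $B\subseteq\Theta$, call $(x,B)$ *viable* if, for every finite $B'\subseteq B$, trials from $x$ can make the error arbitrarily small simultaneously on $B'$. Suppose that (i) fails. By Theorem 4.1 and Lemma 2.1, $(x_0,\Theta)$ is viable. We shall verify condition (b) of Theorem 2.3.

Put $B(z,y)=\{\theta\in B:P_\theta(y\mid z)>0\}$. A move is *admissible* for $B$ if it is wrong for no member of $B$ and, when it is a pair $z$, $(y,B(z,y))$ is viable for every $y$. A pair is *common* if all members of $B$ have the same transition law there.

*Claim 1. If $B\ne\emptyset$ and $(x,B)$ is viable, then a path of common admissible pairs leads from $x$ to a state with an admissible verdict or an admissible pair that is not common.*

Each inadmissible move has a finite set of parameters witnessing its inadmissibility. Let $B'\subseteq B$ be a nonempty finite set containing all these witnesses. There is $c>0$ such that every trial beginning with an inadmissible move has $\sum_{\theta\in B'}e(A,\theta)\ge c$.

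Suppose the claim is false. Then every trial from $x$ uses only common admissible pairs until it makes an inadmissible move. It must make such a move, because it ends with a verdict. The history up to that move has the same law for all $\theta\in B'$. So every trial has $\sum_{\theta\in B'}e(A,\theta)\ge c$, contradicting viability.

Now define the *pattern* of $\theta$ to be its set of possible transitions together with its set of wrong moves. Call $B$ *regular* if it is compact and the pattern is locally constant on it. On a regular set, $e(A,\cdot)$ is continuous for every trial $A$.

*Claim 2. If $B$ is nonempty and regular and $(x,B)$ is viable, then $\inf_A\sup_{\theta\in B}e(A,\theta)=0$.*

We use induction on the number of pairs that are not common plus the number of transitions that are impossible for some member of $B$. Fix $\epsilon>0$. Choose uniformly among the admissible moves until one of the following occurs:

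- a verdict is given;
- a transition $(z,y)$ is seen that is impossible for some member of $B$;
- some pair $z$ that is not common has been used $q$ times, where $q$ is specified below.

The second event takes precedence over the third. Until the second event occurs, $(X_t,B)$ remains viable, so admissible moves exist by Claim 1. None of the moves made is wrong.

By Claim 1, in any $|\mathcal X|$ successive steps a verdict or a pair that is not common is chosen with probability bounded below, uniformly on $B$. So, given $q$, we can cut this phase off at a fixed time, with an arbitrary verdict, at the cost of an error probability of at most $\epsilon$.

In the second case the true parameter lies in $B(z,y)$. This set is regular, is viable from $y$, and comes earlier in the induction. We continue with a trial whose error on it is less than $\epsilon$.

In the third case, let $y$ be the current state. Each nonempty fibre

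$$B_\varphi=\{\theta\in B:P_\theta(\cdot\mid z)=\varphi\}$$

is regular, is viable from $y$, and comes earlier in the induction. Choose a trial $A_\varphi$ whose error on $B_\varphi$ is less than $\epsilon$. The set $\{\theta\in B:e(A_\varphi,\theta)\ge\epsilon\}$ is compact and misses $B_\varphi$. Hence $A_\varphi$ has error less than $\epsilon$ for all $\theta\in B$ with $P_\theta(\cdot\mid z)$ in some open neighbourhood of $\varphi$.

Finitely many of these neighbourhoods cover the compact set $\{P_\theta(\cdot\mid z):\theta\in B\}$. By the Lebesgue number lemma, there is $\rho>0$ such that the part of this set in any ball of radius $\rho$ lies within one of them. One $\rho$ serves for all $z$ and $y$.

Choose $q$ so large that, with probability at least $1-\epsilon$, the empirical law of the first $q$ successors of every pair is within $\rho$ of the true law. Continue with the trial assigned to the ball around the empirical law at $z$. The combined trial has bounded length and error at most $3\epsilon$. This proves Claim 2. At the start of the induction, the second and third cases cannot occur.

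It remains to exhaust $\Theta$ by regular sets. Among parameters with a given set of possible transitions, $g^\sigma_\theta$, $g_\theta$ and $d_\theta$ are continuous in $\theta$. Each pattern is thus specified by finitely many equalities and strict inequalities between continuous functions, and the parameters having it form a $\sigma$-compact set.

So $\Theta$ is a countable union of compact sets, each with a single pattern. The union $\Theta_k$ of the first $k$ of them is regular. Claim 2 gives a trial $A_k$ with error at most $1/k$ on $\Theta_k$, and Theorem 2.3 gives (ii). $\square$

## 6. Examples

**Example 6.1** (the factor $\omega$ is needed). This is a variant of an example in [12]. State $1$ is absorbing, with reward $1$. In the initial state $0$, one control earns $1/2$ and stays there. The other, a probe, earns $0$ and moves to state $1$ with probability $\theta\in[0,1/2]$. Probing at the times $k^2$ gives loss $o(n)$ for every $\theta$, so Theorems 2.3 and 3.1 apply.

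Suppose a scheme has $L_n(0)\le c\log n$ for infinitely many $n$. For those $n$, under $\theta=0$, it makes at most $4c\log n$ probes with probability at least $1/2$. Under $\theta>0$ it then stays in state $0$ throughout with probability at least $\frac12(1-\theta)^{4c\log n}$. Hence

$$L_n(\theta)\ge\tfrac14n^{1+4c\log(1-\theta)}-1/\theta.$$

The exponent tends to $1$ as $\theta\to0$. Thus every scheme with loss $O(\sqrt n)$ at all parameters has $L_n(0)/\log n\to\infty$. Choosing the times of experimentation on-line does not remove the unbounded factor.

**Example 6.2** (knowing the horizon matters). Let $\Theta=\{1/3,2/3\}$. The controller may toss a coin of bias $\theta$, at zero reward, or pass through one of two doors labelled by the parameters. The correct door leads to an absorbing state with reward $1$, and the other to an absorbing state with reward $0$.

Each door is fatal for one parameter, and every sequence of tosses is possible under both. So no horizon-free scheme has loss $o(n)$ at both parameters. With a known horizon, $O(\log n)$ tosses suffice.

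This order is exact. Put $k=\lfloor\frac12\log_2n\rfloor$. Under $\theta=1/3$, if the correct door is taken within $k$ steps with probability less than $1/2$, the loss is at least $k/2$. Otherwise the same door is taken under $\theta=2/3$ with probability at least $2^{-k-1}$, and the loss there is at least $(n-1)2^{-k-1}$. So the error term in (4.3) cannot be improved.

**Example 6.3** (the state must be observed). Keep the two parameters and the two doors, but remove the coin. Add a hidden bit $H$, initially uniform, and two controls with zero reward. Fix $0<b<a<1$.

- *Wait.* Nothing happens with probability $a$ if $H=1$, and with probability $b$ if $H=0$. Otherwise a bell rings and $H$ is redrawn uniformly.
- *Ask.* If $H=1$, the parameter is revealed. If $H=0$, the system is absorbed with reward $0$.

Here $V_n(\theta)=n-1$. After $j$ silent waits since the last draw, the conditional probability of $H=0$ is $b^j/(a^j+b^j)$. Put

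$$k=\lceil\log n/\log(1/b)\rceil,\qquad \alpha=\log a/\log b.$$

Both $a^{-k}$ and $n(b/a)^k$ are of order $n^\alpha$. Waiting for a silent run of length $k$ and then asking gives loss $O(n^\alpha)$.

Conversely, give $\theta$ the uniform prior, and put $t=\lfloor a^{-k}/2\rfloor$. A silent run of length $k$ occurs within $t$ steps with probability at most $ta^k\le1/2$. So with probability at least $1/2$ the controller either waits for $t$ steps, or first stops waiting after a run shorter than $k$. In the first case it loses at least $t$. In the second it loses $n-1$ with conditional probability at least $(b/a)^k/2$.

The minimax loss is therefore of exact order $n^\alpha$. Every $\alpha\in(0,1)$ arises in this way.

## 7. Conclusions

For finite, fully observed controlled Markov chains, the problems that can be solved under the average reward criterion are exactly those in which forcing achieves a nearly logarithmic *learning loss*. The rate obtained in [1] does not depend on recurrence, on any structure of the parameter set, or on knowledge of the rewards. In this generality no scheme can replace it by $O(\log n)$.

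The schemes share with that of [1] the feature that they estimate a control law and make no attempt to identify the parameter. Here this is a necessity, since parts of the chain may be visited only once or not at all. The constants obtained are large, and we have not tried to optimize them. We have also not determined the best coefficient of $\log n$ in (4.3).
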